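# How Many Samples Does an Adversarially Robust Feature Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Sharan, Zhang and Valiant showed that if a dataset has a feature that is robust at radius $\varepsilon$, then, given an eigengap, a spectral feature is robust at radius $\varepsilon/6$ on that dataset. We determine how much of this guarantee any algorithm can keep when the feature is learned from $n$ unlabeled samples and must work on new points. In a general metric space, the sample complexity is the size of the largest expander that fits in the space, up to constant factors in the parameters and an additive metric entropy term. In $\ell_p^d$, for $d^2\le n\le e^d$, the necessary and sufficient loss in radius is
$$\Theta\Big(d^{1/\max(p,2)}\,\min\Big\{p,\ \ln\frac{2d}{\ln n}\Big\}\Big).$$
No norm does better than $\ell_\infty$, so a constant loss costs $e^{\Omega(d)}$ samples in every norm. In $\ell_\infty$, polynomially many samples achieve a logarithmic loss, while every method based only on distances to the sample needs exponentially many.

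## 1 Introduction

Classifiers trained on high-dimensional data are easily fooled by small perturbations, and training robust ones can require far more data. Garg et al. [1] proposed an easier goal: ignore the labels, and find any function that is robust and far from constant. Their Theorem 4 shows that an eigenvector of a neighborhood graph competes with the best such function on a given dataset. It loses a factor of six in the radius, and its error depends on the degree and the eigengap of the graph.

A deployed feature must also work on points outside the dataset. Garg et al. extend their construction to new points, but do not show that the extension varies over the distribution. They leave sample complexity as a direction for future work.

This paper determines that sample complexity. The usual lower bound, which labels a packing at random, does not apply, because the learner may return a robust feature unrelated to the planted one. A hard instance must hide all of its robust features at once. We show that random subsets of expanders do this, and that they are essentially the only obstruction.

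### 1.1 Learning a Robust Feature

Let $M$ be a complete separable metric space. A *feature* is a Borel function $f:M\to[-1,1]$. We bound the range because otherwise the rescaled indicator of a very rare event would count as a robust feature of variance one. The notion of robustness is that of [1].

**Definition 1.** A feature $f$ is *$(r,\delta,\gamma)$-robust* for a distribution $D$ if
$$\Pr_{x\sim D}\big[\exists x':\ \mathrm{dist}(x,x')\le r,\ |f(x)-f(x')|\ge\delta\big]\le\gamma .$$
We call $D$ *$\varepsilon$-separable* if some $\{\pm1\}$-valued feature with mean zero is $(\varepsilon,1,0)$-robust for $D$.

**Definition 2.** A learner *succeeds* on $D$ if it returns an $(r,\gamma,\gamma)$-robust feature with $\mathrm{Var}_D f\ge 1/4$. Let $n^*(\varepsilon,r,\gamma)$ be the least number of i.i.d. unlabeled samples with which some learner succeeds with probability at least $2/3$ on every $\varepsilon$-separable $D$.

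Learners are measurable, may be randomized, and have unlimited running time. Throughout, $0<\gamma\le1/100$, and the *loss* is
$$K=\gamma\varepsilon/r .$$
For fixed $\gamma$ this is proportional to the factor by which the radius shrinks. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 1.2 Summary of Results

In Section 2 we give a learner for general metric spaces, and in Section 3 a matching lower bound. Section 3.1 turns these into the tight tradeoff for all $\ell_p$ norms, and identifies the easiest and hardest norms. In Section 4 we show that the Euclidean lower bound survives when the population has a constant eigengap. We also show that Euclidean subspaces determine the loss, up to logarithms, for symmetric norms but not for all norms. The proofs follow the references.

### 1.3 Shortcomings and Future Work

Our learner is not computationally efficient, its guarantee needs the loss to exceed an absolute constant, and our constants are large. We do not know whether the additive entropy term in Theorem 1 is necessary. As in [1], the learned feature need not be informative about any labels. Our lower bounds concern new points, so they do not contradict the guarantees of [1] for a fixed dataset.

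### 1.4 Related Work

Earlier sample complexity bounds for robust learning concern classification. Schmidt et al. [2] give a polynomial lower bound in a Gaussian model. Bubeck et al. [3] give upper bounds for small families of distributions, and Montasser et al. [4] characterize the robust learnability of hypothesis classes. Lange et al. [5] learn robust classifiers under Gaussian data, and note that arbitrary labels on a code force exponentially many samples. They also describe an announced result in which repairing a given classifier by queries costs a factor $\sqrt d$ in radius. In all of these the output must agree with a target.

It is well known that concentration of measure rules out robust classifiers [6, 7], and Lemma 3 is a version of that argument. Our hard distributions differ in that they do have perfectly robust features.

The closest technique comes from near neighbor search. Andoni et al. [8] use a dichotomy between dense balls and sparse edge cuts, which goes back to Indyk [9] for $\ell_\infty$. They then compress the cuts by multiplicative weights, and we borrow this idea in Lemma 2. Here we need vertex separators, since the adversary sees the feature. We also track how many balls are needed, which is what makes the bounds match.

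Our estimates for specific norms are related to average distortion [10, 11], and the factor $p$ is familiar from Matoušek's work on expanders in $\ell_p$ [12]. Theorem 6 uses the reduction of symmetric norms to top-$j$ norms [13], exponential shifts [14], and the semigroup approach to superconcentration [15].

### 1.5 Background: Expansion in Metric Spaces

Two sets are *$s$-separated* if all distances between them exceed $s$. A probability measure $\mu$ on $M$ is an *$(s,h)$-expander* if
$$1-\mu(A)-\mu(B)\ \ge\ h\min\{\mu(A),\mu(B)\}$$
for all $s$-separated measurable sets $A,B$. This is vertex expansion of the graph $G_s$ that joins points at distance at most $s$. Define
$$\kappa_\rho(\mu)=\Pr_{x,y\sim\mu}[\mathrm{dist}(x,y)\le\rho],\qquad N(\rho,s,h)=\sup\Big\{\frac1{\kappa_\rho(\mu)}:\ \mu\text{ is an }(s,h)\text{-expander}\Big\}.$$
For a uniform measure on finitely many points, $1/\kappa_\rho$ is the number of points divided by the average size of a $\rho$-ball. Thus $N$ is the largest size, at resolution $\rho$, of an expander with edges of length at most $s$. It depends only on $M$ and the three parameters.

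## 2 Robust Features from Samples

**Theorem 1.** *Let $K\ge400$, and let $V\subseteq M$ be a finite set such that every point of $M$ is within distance $r$ of $V$. Then*
$$n^*(\varepsilon,r,\gamma)\le \frac C\gamma\,N\Big(\frac\varepsilon{10},\,4r,\,\frac\gamma{10}\Big)+\frac{C\ln(2|V|)}{\gamma^2}.$$
*The learner returns a $\{\pm1\}$-valued feature. It succeeds with probability $0.9$ whenever $D$ has two $\varepsilon$-separated sets of mass at least $1/3$ each.*

The idea is to maintain a guess $\mu$ for the data distribution. Either $\mu$ has a balanced robust cut, or most of it is covered by $O(N)$ balls. If the cut also works for $D$, we are done. If the balls also cover most of $D$, some union of them gives a robust feature. Otherwise we have found a set whose mass $\mu$ underestimates, and we correct the guess. Only $O(\gamma^{-1}\ln|V|)$ corrections can occur, so a short list of features, fixed before seeing any data, serves every separable distribution.

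### 2.1 Extending to Normed Spaces

A normed space has no finite net, but a first batch of samples either yields a feature or confines most of the data to a ball.

**Theorem 2.** *In any $d$-dimensional normed space, if $K\ge800$ then*
$$n^*(\varepsilon,r,\gamma)\le \frac C\gamma\,N\Big(\frac\varepsilon{10},\,8r,\,\frac\gamma{10}\Big)+\frac{Cd\ln(d/\gamma)}{\gamma^2}.$$

## 3 A Lower Bound on Sample Complexity

The same quantity bounds every learner from below.

**Theorem 3.** *For every $M$ and all $\varepsilon,r>0$,*
$$n^*(\varepsilon,r,\gamma)\ge c\,N(2\varepsilon,\,r,\,200\gamma)-1/\gamma .$$

The hard distribution is uniform on about $N/10$ random points of an expander. Most of these points are far from all the others, so the distribution is separable. To the learner, however, the unseen points look like the expander itself, which has no robust feature.

### 3.1 The Tradeoff in Normed Spaces

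In a normed space, $n^*$ depends only on $K$ and $\gamma$, and it is nonincreasing in $K$. Let $K_n$ be the infimum of the losses achievable with $n$ samples. In statements about $K_n$, we fix $\gamma$ and take $d$ sufficiently large in terms of $\gamma$.

**Theorem 4.** *Let $d^2\le n\le e^d$ and $L=\ln(2d/\ln n)$.*

*(a) Every $d$-dimensional norm has $cL\le K_n\le C\sqrt d$.*

*(b) For $\ell_p^d$ with $1\le p\le\infty$ and $q=\max(p,2)$,*
$$c\,d^{1/q}\min\{p,L\}\ \le\ K_n\ \le\ C\,d^{1/q}\min\{p,L\}.$$

So $\ell_\infty$ is the easiest norm and $\ell_2$ is the hardest, at every sample size in this range. In $\ell_2$, having $e^d$ samples rather than $d^2$ improves the radius by only a constant factor. In $\ell_\infty$, inverting (b) gives
$$n^*=\exp\big(d\,e^{-\Theta(K)}\big)\qquad\text{for } C\le K\le c\ln d,$$
and $d^2$ samples suffice once $K\ge C\ln d$.

Neighborhood graphs of the sample cannot achieve this tradeoff. The uniform distribution on $\{0,3\varepsilon\}^d\subset\ell_\infty^d$ is $\varepsilon$-separable, and its points are equidistant. Suppose $f(x)$ depends on $x$ only through its distances to the samples, as in Section 2.1 of [1]. Then $f$ is constant on the unseen points, so its variance is at most $4n/2^d$. Such a method needs $2^d/16$ samples at every loss.

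## 4 Synthetic Settings: Eigengaps and Spheres

The hard distributions in Theorem 3 have no eigengap. The next example has the best spectral structure that the theorems of [1] could ask for. Here $\lambda_3$ is the third smallest eigenvalue of the unnormalized Laplacian.

**Theorem 5.** *For fixed $\gamma$ and large $d$, there is a random dataset $X\subset\ell_2^d$ of size $e^{\Theta(d)}$ with the following properties.*

*(a) With probability at least $0.9$, the graphs $G_{\varepsilon/3}$ and $G_{2\varepsilon}$ on $X$ have the same two components, of equal size, their degrees are at most $62$, and $\lambda_3(G_{\varepsilon/3})\ge c$.*

*(b) If $K\le\sqrt d/800$, any learner with at most $|X|/6200$ samples succeeds on the uniform distribution over $X$ with probability at most $0.1$.*

Given all of $X$, the spectral feature is perfectly robust up to sign at radius $\varepsilon/6$, by Theorem 1 of [1]. Given a small constant fraction of $X$, no learner exceeds radius $O(\varepsilon/\sqrt d)$.

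This example rests on Euclidean concentration, as do the adversarial spheres of [6]. We now ask whether spheres explain the loss in every norm. Let $k$ be the largest dimension of a subspace that is $2$-isomorphic to a Euclidean space. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 6.** *Let $d^2\le n\le d^{\ln d}$.*

*(a) Every norm has $K_n\ge c\sqrt k$.*

*(b) Every symmetric norm has $K_n\le C\sqrt k\,\ln^{5/2}d$.*

*(c) For infinitely many $d$, some norm has $k\le Cd^{1/6}$ and $K_n\ge c\gamma d^{1/6}$. This remains true for all $n\le e^{c\sqrt d}$.*

By (c), the expanders in Theorems 1–3 cannot in general be replaced by Euclidean subspaces.

## 5 Conclusion

The cost of learning a robust feature is governed by the expanders that the attack metric can contain. A constant loss in radius, which is possible on a fixed dataset, needs exponentially many samples on new points in every norm. With polynomially many samples the optimal loss ranges from $\log d$ to $\sqrt d$, and reaching the lower end requires more than distances to the sample.

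## Proof of Theorems 1 and 2

Put $s=4r$, $h=\gamma/10$, $\rho=\varepsilon/10$ and $N=N(\rho,s,h)$, which we may assume is finite. The condition $K\ge400$ says that $s/h\le\rho$. A *cut* is a partition $(A,S,B)$ of $V$ whose sides $A,B$ are $s$-separated.

**Lemma 1.** *Every probability measure $\mu$ on $V$ has one of the following:*

*(i) a cut with $\mu(A),\mu(B)\ge0.15$ and $\mu(S)\le\gamma/5$;*

*(ii) a set $W$ with $\mu(W)\ge0.8$ that is covered by at most $2N$ balls of radius $3\rho$.*

*Proof.* Let $H$ be the set of $v\in V$ whose closed $\rho$-ball has mass at least $1/(2N)$. Take a maximal subset of $H$ with pairwise distances above $2\rho$. Its $\rho$-balls are disjoint, so it has at most $2N$ points, and its $2\rho$-balls cover $H$.

Let $W_j=\{v:\mathrm{dist}(v,H)\le js\}$, which is empty if $H$ is. Some integer $0\le j\le1/h$ has $\mu(W_{j+1}\setminus W_j)\le h$. If $\mu(W_j)\ge0.8$, then (ii) holds, because $js\le\rho$.

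Otherwise start from the cut $(W_j,\ W_{j+1}\setminus W_j,\ V\setminus W_{j+1})$. It satisfies
$$B\cap H=\emptyset,\qquad \mu(B)\ge0.15,\qquad \mu(S)\le h+h\mu(A).$$
Suppose a cut satisfies these conditions and has $\mu(A)<0.15$. Then $\mu(B)>0.8$, so $\kappa_\rho(\mu(\cdot\mid B))<1/(1.6N)$, and $\mu(\cdot\mid B)$ is not an $(s,h)$-expander. Hence $B$ has a partition $(A',S',B')$ with $A',B'$ $s$-separated, $\mu(A')\le\mu(B')$ and $\mu(S')<h\mu(A')$.

The cut $(A\cup A',S\cup S',B')$ again satisfies the three conditions, since $\mu(B')\ge0.8/(2+h)$. Its first side is strictly larger. Repeating this step ends with a cut as in (i). ∎

Let $\pi:M\to V$ be a Borel nearest point map, and let $D'$ be the image of $D$ under $\pi$.

**Lemma 2.** *There is a family $\mathcal F$ of cuts with $\ln|\mathcal F|\le C(N+\gamma^{-1}\ln(2|V|))$ and the following property. If $D$ has $\varepsilon$-separated sets $P_+,P_-$ of mass at least $1/3$ each, then some cut in $\mathcal F$ has*
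$$D'(A),\,D'(B)\ge0.1,\qquad D'(S)\le\gamma/4. \tag{1}$$

*Proof.* We build a tree of measures on $V$, of depth $T=\lceil4000\gamma^{-1}\ln|V|\rceil$, with the uniform measure at the root. At each node $\mu$, fix one outcome of Lemma 1. For $E\subseteq V$, let $\mu_E$ be obtained by multiplying $\mu$ by $1.05$ on $E$ and normalizing.

- In case (i), put the cut in $\mathcal F$. The children are $\mu_E$ for $E=V\setminus A$, $V\setminus B$ and $S$.
- In case (ii), for every nonempty set $I$ of the centers and every integer $0\le j\le1/h$, put in $\mathcal F$ the cut with sides
$$A=\{v:\mathrm{dist}(v,I)\le3\rho+js\},\qquad B=\{v:\mathrm{dist}(v,I)>3\rho+(j+1)s\}.$$
The only child is $\mu_{V\setminus W}$.

The construction does not depend on $D$, and $|\mathcal F|\le3^{T+1}4^{N}(1+1/h)$.

Call a node *good* if its cut satisfies (1), in case (i), or if $D'(W)\ge0.77$, in case (ii). At a node that is not good, one of the sets $E$ defining its children has
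$$D'(E)\ge\gamma/4\qquad\text{and}\qquad\mu(E)\le0.95\,D'(E).$$
Indeed, the relevant ratios are $0.85/0.9$, $(\gamma/5)/(\gamma/4)$ and $0.2/0.23$. For this $E$,
$$\mathrm{KL}(D'\|\mu)-\mathrm{KL}(D'\|\mu_E)=D'(E)\ln1.05-\ln\big(1+0.05\mu(E)\big)>\frac{D'(E)}{1000}\ge\frac\gamma{4000}.$$
The divergence is nonnegative and is at most $\ln|V|$ at the root. So the tree contains a good node.

In case (i) we are done. In case (ii), let $I$ consist of the centers within $3\rho$ of $\pi(P_+)$. For every $j$, the side $A$ contains $\pi(P_+)\cap W$, which has mass at least $1/3-0.23>0.1$. Points of $\pi(P_-)$ are at distance more than $\varepsilon-2r-3\rho\ge6\rho$ from $I$, while $3\rho+(j+1)s\le5\rho$. So $B$ contains $\pi(P_-)$. The separators for different $j$ are disjoint, so one of them has mass at most $h$. ∎

**Proof of Theorem 1.** Draw $C\gamma^{-1}\ln(2|\mathcal F|)$ samples and apply $\pi$. Choose a cut in $\mathcal F$ whose sides have empirical mass at least $0.09$ and whose separator has empirical mass at most $\gamma/2$. By Lemma 2, Chernoff bounds and a union bound, with probability $0.9$ such a cut exists and every such cut has $D'(A),D'(B)\ge0.08$ and $D'(S)\le\gamma$.

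Set $f(x)=1$ if $\mathrm{dist}(x,A)\le2r$, and $f(x)=-1$ otherwise. If $\pi(x)\in A$, then $f=1$ on the $r$-ball around $x$. If $\pi(x)\in B$, then $f=-1$ on that ball. So $f$ is $(r,\gamma,\gamma)$-robust, and its variance is at least $4(0.08)(0.92)>1/4$. ∎

**Proof of Theorem 2.** By Auerbach's lemma, choose coordinates with $\|x\|_\infty\le\|x\|\le\|x\|_1$. Axis-parallel boxes have VC dimension $2d$. So with probability $0.9$, the empirical measure $\hat D$ of $Cd\gamma^{-2}\ln(1/\gamma)$ samples is within $\gamma/4$ of $D$ on every box.

Translate so that each coordinate has $\hat D$-median zero. Let $l_1,\dots,l_{2d}$ be the coordinates and their negatives. By averaging, choose $t_i\in[0,Cdr/\gamma]$ with $\hat D(|l_i-t_i|\le r)\le\gamma/(4d)$. Put $Q_j=\{x:l_i(x)\le t_i\text{ for all }i\le j\}$. Then $\hat D(Q_0)=1$, and each step removes empirical mass at most $1/2$.

If $\hat D(Q_{2d})<0.9$, some $Q_j$ has empirical mass in $[0.4,0.9]$. Return its $\pm1$ indicator, which has variance above $1/4$. Every point that can be attacked lies in the difference of the two boxes with thresholds $t_i+r$ and $t_i-r$. This difference has empirical mass at most $\gamma/2$, and hence true mass at most $\gamma$.

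Otherwise a ball $M'\supseteq Q_{2d}$ of radius $Cd^2r/\gamma$ has mass at least $0.89$. The radial retraction onto $M'$ is $2$-Lipschitz, and the image of $D$ under it has two $\varepsilon$-separated sets of mass at least $0.39$. Apply Theorem 1 in $M'$ with radius $2r$ and fresh samples, and compose its output with the retraction. The ball has a $2r$-net of size at most $(Cd^2/\gamma)^d$, and every expander in $M'$ is an expander in the whole space. ∎

## Proof of Theorems 3 and 5

For a feature $f$, let $Z_f$ be the set of $x$ for which some $x'$ within distance $r$ has $|f(x)-f(x')|\ge\gamma$. This set is analytic, hence universally measurable. Call $\mu$ *rigid* if every feature with $\mu(Z_f)\le2\gamma$ has $\mathrm{Var}_\mu f\le0.15$.

**Lemma 3.** *Every $(r,200\gamma)$-expander is rigid.*

*Proof.* Let $h=200\gamma$ and let $a$ be a median of $f$. For $t\ge a$, the sets $A=\{f\le t\}$ and $B=\{f\ge t+\gamma\}\setminus Z_f$ are $r$-separated, and $\mu(A)\ge\mu(B)$. Expansion gives
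$$\mu(f>t)\le\Big(1+\frac1h\Big)\Big(\mu(t<f<t+\gamma)+\mu\big(Z_f\cap\{f>a\}\big)\Big).$$
Integrate over $t\in[a,1]$ and add the same bound for $-f$. This gives $\mathbb E|f-a|\le(1+1/h)(\gamma+2\mu(Z_f))$. If $\mu(Z_f)\le2\gamma$, then $\mathrm{Var}_\mu f\le2\,\mathbb E|f-a|\le10\gamma+0.05\le0.15$. ∎

**Lemma 4.** *Let $\mu$ be rigid, and let $z_1,\dots,z_m$ each have law $\mu$. Suppose each $z_i$ is a function of at most two members of a family of independent seeds, and each seed is used by at most $b$ points. Let $D=\frac1m\sum_i\delta_{z_i}$. If $m\ge Cb/\gamma$ and $n\le m/(200b)$, then any learner with $n$ samples succeeds on $D$ with probability at most $0.1$.*

*Proof.* Condition on the sampled indices, the seeds of the sampled points, and the learner's randomness. This fixes the output $f$. At most $2bn\le m/100$ points use a revealed seed. Each remaining point still has law $\mu$ and is independent of all but at most $2b$ points.

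Suppose $\mu(Z_f)>2\gamma$. The number of remaining points in $Z_f$ has mean $E\ge1.98\gamma m$ and variance at most $2bE$. By Chebyshev's inequality it exceeds $\gamma m$ with probability at least $0.9$, and then $f$ is not robust for $D$.

Suppose instead that $\mu(Z_f)\le2\gamma$. We have $\mathrm{Var}_Df\le\frac1m\sum_i(f(z_i)-\mathbb E_\mu f)^2$. By rigidity the right side has mean at most $0.15+0.04$, and its variance is at most $32b/m$. So it is below $1/4$ with probability at least $0.9$. ∎

**Proof of Theorem 3.** By Lemma 3, it suffices to show that every rigid $\mu$ gives
$$n^*\ge c/\kappa_{2\varepsilon}(\mu)-1/\gamma. \tag{2}$$
Let $m$ be the largest even integer at most $1/(10\kappa_{2\varepsilon}(\mu))$. If $m<C/\gamma$, then (2) is trivial for small $c$.

Otherwise draw $z_1,\dots,z_m$ independently from $\mu$. Each has another within distance $2\varepsilon$ with probability at most $0.1$. So with probability at least $0.8$, we can select $m/2$ points that have none. The feature equal to $1$ within distance $\varepsilon$ of these points and $-1$ elsewhere shows that $D$ is $\varepsilon$-separable. A valid learner therefore succeeds with probability at least $0.8\cdot2/3$, and Lemma 4 with $b=1$ gives $n^*>m/200$. ∎

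We will use two standard families of expanders. A measure on $\ell_2^d$ has isoperimetric constant $\iota$ if every Borel set $A$ has boundary measure at least $\iota\min\{\mu(A),1-\mu(A)\}$. Integrating this over the neighborhoods of $A$ shows that $\mu$ is an $(r,\iota r)$-expander for every $r$. The standard Gaussian has $\iota\ge1/2$. The product of $d$ Laplace measures, each with density $e^{-|t|}/2$, has $\iota\ge1/(2\sqrt6)>1/5$ [16].

**Proof of Theorem 5.** Take two disjoint copies of a $3$-regular graph with constant edge expansion and about $e^{c_0d}$ vertices, for a small constant $c_0$. Give each vertex $u$ an independent seed $g_u\sim\mu=\mathcal N(0,(4\varepsilon^2/d)I)$. Let $X$ consist of the points $g_u$ and, for each edge $uv$, the ten points
$$\cos(j\pi/22)\,g_u+\sin(j\pi/22)\,g_v,\qquad j=1,\dots,10.$$
Every point has law $\mu$, and every seed is used $31$ times. When $K\le\sqrt d/800$, the measure $\mu$ is an $(r,200\gamma)$-expander. Lemmas 3 and 4 give (b).

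Each point has the form $\sum_ua_ug_u$ for a unit vector $a$. By chi-square concentration and a union bound, with probability $0.9$ all pairwise distances are $(1\pm0.1)\,2\varepsilon\|a-a'\|_2$. Consecutive points along an edge are then within $2.2\pi\varepsilon/22<\varepsilon/3$ of each other. Points sharing no seed are at distance at least $1.8\sqrt2\,\varepsilon>2\varepsilon$. This proves the claims about components and degrees.

Finally, each component of $G_{\varepsilon/3}$ contains a spanning subdivision of the expander with paths of length $11$. That subdivision has bounded degree and constant edge expansion. Cheeger's inequality, and the monotonicity of Laplacian eigenvalues under adding edges, give $\lambda_3\ge c$. ∎

## Proof of Theorem 4

Note that $L\ge\ln2$ and $\ln n=2de^{-L}$. Let $\psi(t)=-\ln(1-e^{-t})$. This function is decreasing, is at least $e^{-t}$, and tends to infinity as $t\to0$. Hence for every $c_1>0$ there is $c_2>0$ such that
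$$t\le c_2L\quad\Longrightarrow\quad \exp(-c_1d\,\psi(t))\le n^{-2}. \tag{3}$$

**Lower bounds.** By Theorem 3, a loss is unachievable with $n$ samples if some $(r,200\gamma)$-expander has $\kappa_{2\varepsilon}\le n^{-2}$. Let $\xi$ have independent Laplace coordinates. Each coordinate falls in any given interval of length $2t$ with probability at most $1-e^{-t}$.

For a general norm, the Dvoretzky–Rogers lemma [17] gives coordinates in which $\|x\|\le\|x\|_2$, and functionals $u_1,\dots,u_d$ of dual norm one with
$$u_i(x)=\sum_{j\le i}u_{ij}x_j,\qquad u_{ii}^2\ge\frac{d-i+1}d .$$
The law of $r\xi/(1000\gamma)$ is then an $(r,200\gamma)$-expander. Put $t=2000K$ and fix $y$. If $\|\xi-y\|\le t$, then $|u_i(\xi-y)|\le t$ for every $i$. For $i\le\lceil d/2\rceil$, given $\xi_1,\dots,\xi_{i-1}$, this confines $\xi_i$ to an interval of length at most $2\sqrt2\,t$. Therefore
$$\kappa_{2\varepsilon}\le\exp\Big(-\frac d2\,\psi(\sqrt2\,t)\Big),$$
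and (3) gives $K_n\ge cL$.

For $\ell_p$ we have $\|x\|_p\le d^{1/p-1/q}\|x\|_2$. So the law of $rd^{1/q-1/p}\xi/(1000\gamma)$ is an $(r,200\gamma)$-expander. With $t=2000K/d^{1/q}$, it satisfies
$$\kappa_{2\varepsilon}\le\sup_y\Pr\big[\|\xi-y\|_p\le td^{1/p}\big].$$
On this event, at most $e^{-p}d$ coordinates have $|\xi_i-y_i|>et$. Each coordinate does so independently with probability at least $a=e^{-et}$. If $t\le p/9$, then $e^{-p}\le a/2$, and so
$$\kappa_{2\varepsilon}\le\Pr[\mathrm{Bin}(d,a)\le ad/2]\le\min\big\{e^{-ad/8},\ (4(1-a))^{d/2}\big\}\le\exp(-cd\,\psi(et)).$$
For the last step, use the first term when $1-a\ge1/16$ and the second otherwise. Now (3) gives $K_n\ge cd^{1/q}\min\{p,L\}$.

**Upper bounds.** Let $\mu$ be an $(s,h)$-expander with $s=8r$ and $h=\gamma/10$. Put $\sigma=s/h$, so that $\varepsilon/10=K\sigma/800$.

**Lemma 5.** *If $g$ is $1$-Lipschitz with median $a$, then $\mu(|g-a|\ge t\sigma)\le2^{1-t}$ for all $t>0$. In particular, $\mathrm{Var}_\mu g\le C\sigma^2$.*

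*Proof.* For $j\ge1$, the sets $\{g\le a+(j-1)s\}$ and $B_j=\{g>a+js\}$ are $s$-separated. So $\mu(B_{j-1})\ge(1+h)\mu(B_j)\ge2^h\mu(B_j)$. Together with the same bound for $-g$, this gives $\mu(|g-a|>js)\le2^{-hj}$. Take $j=\lceil t/h\rceil-1$. ∎

By Theorem 2, a loss $K\ge800$ is achievable if every such $\mu$ has $\kappa_{\varepsilon/10}(\mu)\ge n^{-1/2}$. If $\mathbb E\|x-x_0\|\le\Lambda\sigma$, then Markov's inequality gives $\kappa_{4\Lambda\sigma}\ge1/4$. Hence, for $\Lambda\ge1$,
$$\text{if every such }\mu\text{ has }\mathbb E\|x-x_0\|\le\Lambda\sigma\text{ for some }x_0,\text{ then }K_n\le3200\Lambda. \tag{4}$$

For a general norm we use the classical covariance bound. Let $\Sigma$ be the covariance of $\mu$. By Lemma 5, $\|\Sigma^{1/2}\theta\|_2\le C\sigma$ for all $\theta$ in the dual unit ball. So $\|x-\mathbb Ex\|\le C\sigma\|\Sigma^{-1/2}(x-\mathbb Ex)\|_2$ almost surely, with the inverse taken on the range of $\Sigma$. The right side has mean at most $C\sigma\sqrt d$. By (4) this proves (a), and also (b) for $p\le2$.

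Now let $p\ge2$, and translate so that all coordinates have median zero. For finite $p$, Lemma 5 gives $\mathbb E\|x\|_p\le(\sum_i\mathbb E|x_i|^p)^{1/p}\le Cp\,\sigma d^{1/p}$. So $K_n\le Cp\,d^{1/p}$.

It remains to show that $K_n\le CLd^{1/p}$. Put $t=K/(1600d^{1/p})$, and let $Y_i$ be $x_i/(t\sigma)$ rounded toward zero. Points with the same vector $Y$ are within $2t\sigma d^{1/p}=\varepsilon/10$ of each other. By Jensen's inequality, $\kappa_{\varepsilon/10}\ge e^{-H(Y)}$, where $H$ is Shannon entropy.

With $z=2^{-t}$, Lemma 5 gives $\mathbb E|Y_i|\le2z/(1-z)$. Comparing with the distribution on $\mathbb Z$ proportional to $z^{|j|}$, we get
$$H(Y_i)\le\ln\frac{1+z}{1-z}+\frac{2z\ln(1/z)}{1-z}\le4\ln\frac1{1-\sqrt z}\le4\psi(t/3),$$
where we used $\ln(1/z)\le(1-z)/\sqrt z$. For $t=CL$ this gives $H(Y)\le de^{-L}=\frac12\ln n$, as required. ∎

## Proof of Theorem 6

**Part (a).** If $k\le2\ln^2d$, use Theorem 4(a). Otherwise take a $k$-dimensional subspace with a Euclidean norm satisfying $\|x\|_2\le\|x\|\le2\|x\|_2$. Place in it the $\ell_2^k$ expander from the previous proof, built for radius $r/2$. It is an $(r,200\gamma)$-expander for $\|\cdot\|$, and it has $\kappa_{2\varepsilon}\le e^{-k}\le n^{-2}$ when $K\le c\sqrt k$. Theorem 3 completes the proof.

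**Part (b).** We first need a bound for $\ell_\infty$ that assumes control of variances only.

**Lemma 6.** *Let $y$ be a random vector with at most $d$ coordinates, each of median zero. Suppose $\mathrm{Var}\,g(y)\le v^2$ for every $g$ that is $1$-Lipschitz in $\ell_\infty$. Then $\mathbb E\|y\|_\infty\le Cv\ln(2d)$.*

*Proof.* Assume $v>0$, and append the negatives of the coordinates, so that $\|y\|_\infty=\max_iy_i$. Let $\xi_i$ be independent exponential variables of mean one. Put $T=200v$ and $g(y)=\max_i(y_i+T\xi_i)$. Let $y'$ be an independent copy of $y$, let $I,I'$ be the maximizing indices for $y,y'$, and put $\Delta=g(y)-g(y')$. Since $\mathbb E\Delta^2\le2v^2$, we have $\Pr[|\Delta|>10v]\le0.02$.

Condition on $y$, $y'$, all $\xi_l$ with $l\ne i$, and the event $I=i$. By memorylessness, $\xi_i$ then has density at most one. On the event $I'\ne i$, the quantity $\Delta-T\xi_i$ equals a constant fixed by the conditioning. So $\Pr[I'\ne I,\ |\Delta|\le10v]\le20v/T=0.1$, and $\Pr[I'\ne I]\le0.12$.

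Since $I$ is independent of $y'$, we have $y'_I\le0$ with probability at least $1/2$. Also $\max_i\xi_i\le\ln(20d)$ with probability at least $0.9$. So with probability at least $0.28$,
$$\|y'\|_\infty\le g(y')=y'_I+T\xi_I\le T\ln(20d).$$
Chebyshev's inequality now gives $\mathbb E\|y\|_\infty\le T\ln(20d)+2v$. ∎

Let $\mu$ and $\sigma$ be as in Lemma 5, translated so that all coordinates have median zero. Write $\phi(j)=\|e_1+\dots+e_j\|$, and let $x_1^*\ge x_2^*\ge\cdots$ be the sorted absolute values of the coordinates. Averaging over signs and permutations gives $\sum_{i\le j}x_i^*\le j\|x\|/\phi(j)$.

Partition the coordinates into $j$ blocks $I_1,\dots,I_j$. Let $v_b^2$ be the supremum of the variances of functions $g_b$ of block $b$ that are $1$-Lipschitz in $\ell_\infty$. Any signed sum $\sum_b\pm g_b$ is $(j/\phi(j))$-Lipschitz for $\|\cdot\|$. Applying Lemma 5 and averaging over the signs gives $\sum_bv_b^2\le C\sigma^2j^2/\phi(j)^2$. By Lemma 6 and Cauchy–Schwarz,
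$$\mathbb E\sum_b\|x_{I_b}\|_\infty\le C\sigma\ln d\cdot j^{3/2}/\phi(j).$$
Now assign each coordinate to a block independently at random. Each block receives one of the $j$ largest coordinates of $x$ with probability at least $1-1/e$. Hence $\mathbb Ex_j^*\le C\sigma\ln d\cdot\sqrt j/\phi(j)$. With $b_m=\max_{j\le m}\phi(j)/\sqrt j$, it follows that
$$\mathbb Ex_m^*\le C\sigma\ln d/b_m .$$

For $a\in\mathbb R^m$, grouping the sorted coordinates by powers of two and applying Cauchy–Schwarz gives
$$\|a\|\le\sum_{j=2^i\le m}\phi(j)a_j^*\le b_m\sum_{j=2^i\le m}\sqrt j\,a_j^*\le Cb_m\sqrt{\ln d}\,\|a\|_2 .$$
A standard Gaussian $G\in\mathbb R^m$ has $\mathbb E\|G\|\ge c\,\phi(m)$, by symmetry and Jensen's inequality. Milman's form of Dvoretzky's theorem [18] states that $k\ge c(\mathbb E\|G\|/b)^2$ whenever $\|\cdot\|\le b\|\cdot\|_2$. Thus $\phi(m)/b_m\le C\sqrt{k\ln d}$, and
$$\mathbb E\|x\|\le\sum_{m=2^i\le d}\phi(m)\,\mathbb Ex_m^*\le C\sigma\sqrt k\,\ln^{5/2}d .$$
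Now apply (4).

**Part (c).** Let $\ell$ be a large integer, $m=24\ell^3$ and $J=\lceil e^\ell\rceil$. Draw $v_1,\dots,v_J$ independently from $\mathcal N(0,I_m/m)$. On the symmetric $m\times m$ matrices, a space of dimension $d=\Theta(\ell^6)$, define
$$\|A\|=\max_j|v_j^{T}Av_j|.$$
This is almost surely a norm, since $J\ge d$. The space embeds isometrically in $\ell_\infty^J$, whose $2$-Euclidean subspaces have dimension $O(\ln J)$ [18]. So $k\le C\ell$. With probability at least $0.9$,
$$\|v_j\|_2\le2\quad\text{and}\quad|\langle v_i,v_j\rangle|\le1/\ell\qquad\text{for all }i\ne j. \tag{5}$$
Let $\nu$ be the law of $ww^T$ for $w\sim\mathcal N(0,I_m)$.

*The measure $\nu$ is spread out.* For independent $w,w'$, the Gram matrix of $w/\sqrt m$ and $w'/\sqrt m$ has eigenvalues in $[1/2,2]$ except with probability $e^{-cm}$. Given such $w,w'$, the pairs $(\langle v_j,w\rangle,\langle v_j,w'\rangle)$ are independent, with density at least $e^{-\|y\|_2^2}/(4\pi)$. Each lies in $[\sqrt\ell/2,\sqrt\ell/2+1]\times[0,1]$ with probability at least $e^{-\ell/2}$. If any does, then $\|ww^T-w'w'^T\|\ge\ell/4-1>\ell/5$.

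So the mean of $\kappa_{\ell/5}(\nu)$ is at most $e^{-cm}+\exp(-e^{\ell/2})$. By Markov's inequality we can fix vectors satisfying (5) and $\kappa_{\ell/5}(\nu)\le e^{-c\sqrt d}$.

*Lipschitz functions have bounded variance under $\nu$.* Let $g$ be $1$-Lipschitz. By mollifying, we may assume it is smooth. Its derivative at $ww^T$ lies in the dual unit ball, so it equals $\sum_j\alpha_j(w)v_jv_j^T$ for measurable $\alpha_j$ with $\sum_j|\alpha_j|\le1$. For $F(w)=g(ww^T)$ we get
$$\nabla F=2\sum_j\beta_jv_j,\qquad\beta_j(w)=\alpha_j(w)\langle v_j,w\rangle .$$
Let $R$ multiply the Hermite component of degree $t$ by $1/(t+1)$. It equals $\int_0^1T_\eta\,d\eta$, where $T_\eta$ is the Gaussian noise operator, so it preserves positivity and contracts $L_2$. The Hermite expansion gives
$$\mathrm{Var}F=\mathbb E\langle\nabla F,R\nabla F\rangle=4\sum_{i,j}\langle v_i,v_j\rangle\,\mathbb E[\beta_i\,R\beta_j].$$
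By (5), the terms with $i\ne j$ contribute at most
$$\frac4\ell\,\mathbb E\Big(\sum_j|\beta_j|\Big)^2\le\frac4\ell\,\mathbb E\max_j\langle v_j,w\rangle^2\le C.$$

For a unit vector $v$, the Hermite recurrence writes multiplication by $\langle v,w\rangle$ as a sum of two operators. One maps degree $t$ to degree $t+1$ with norm at most $\sqrt{t+1}$. The other maps degree $t$ to degree $t-1$ with norm at most $\sqrt t$. Each, followed by $R^{1/2}$, is a contraction. Hence $\mathbb E[\beta_jR\beta_j]\le4\|v_j\|_2^2\,\mathbb E\alpha_j^2$, and the diagonal terms contribute at most $256$. So $\mathrm{Var}_\nu g\le C_1$ for an absolute constant $C_1$.

*The measure $\nu$ is rigid.* Set $r=\sqrt{2000C_1}$. If $A,B$ are $r$-separated and $\nu(A)\ge1/2$, then $g=\mathrm{dist}(\cdot,A)$ has variance at least $r^2\nu(B)/2$. So $\nu(B)\le0.001$. For a feature $f$ with median $a$, apply this to $A=\{f\le a\}$ and $B=\{f\ge a+\gamma\}\setminus Z_f$, and likewise to $-f$. If $\nu(Z_f)\le2\gamma$, we obtain $\nu(|f-a|\ge\gamma)\le0.022$. Therefore $\mathrm{Var}_\nu f\le\gamma^2+0.088<0.15$.

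Finally, take $\varepsilon=\ell/10$, so that $K=\Theta(\gamma d^{1/6})$. By (2), this loss requires more than $e^{c\sqrt d}$ samples. ∎
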